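# SCA: Hiding a Fixed Bid for Unlimited Rounds, With Order-Optimal Excess Social Cost for Small Privacy Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blockchain-enabled federated learning recruits exactly $K$ of $m$ workers in every round, which lets rivals probe a worker's cost by rebidding. The BIT-FL framework responds by randomizing each round's selection. We determine how far this defense can be improved when a trusted auctioneer tells each worker only her own outcome, the protected bid stays fixed, and at least $h$ workers do not collude. Let costs lie in $[0,1]$, let $K\le m/2$, and put $N=Kh\epsilon^2/(m\ln(1/\delta))$. For $\epsilon\le1$ and $\delta\le1/2$, we construct a Scripted Clock Auction (SCA) that is truthful in each round and $(\epsilon,\delta)$-differentially private over an unlimited number of rounds. Its expected social cost per round exceeds the optimum by $O(K\ln^2(2+N)/(1+N))$. We prove a matching lower bound for every mechanism, provided that $m\ge3500$, $h\le2m/3$, $\epsilon\le1/200$, $\delta\le\epsilon^3$, and there are at least $N^{1/3}$ rounds. Against a colluding minority, with $K=\Theta(m)$ and fixed positive $\epsilon,\delta$ in this range, the optimal excess is therefore $\Theta(\ln^2m)$. A rule that is rerun with fresh coins and stays private forever has excess at least $K/2$.**

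***Index Terms*—Federated learning, incentive mechanism, inference attack, differential privacy, lower bound.**

## I. Introduction

Federated learning relies on workers who must be paid for training. In BIT-FL, proposed by Ying et al. [1], workers bid in each round and exactly $K$ of them are recruited. Truthful bids equal actual costs, so the outcomes carry sensitive information.

Ying et al. describe an *inference attack* in which a worker lowers her bid round after round until she wins, thereby locating a rival's cost. Their defense draws the winners with the exponential mechanism. They mention anonymizing the winners as a slower alternative.

### A. Motivation

Three obstacles stand between these defenses and an efficient private auction.

The first is repetition. Fresh noise averages out when a cost stays fixed, so a guarantee for one selection does not extend to an arbitrarily long run.

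The second is that anonymity alone does not stop the attack. The attacker needs to see only whether she herself has won.

The third is the exact quota. A coalition can subtract its own wins from $K$ and obtain the exact number of other winners. The auctioneer cannot add artificial noise to this number. All noise in it must come from actually recruiting different workers, and the auctioneer does not know which of them collude.

We ask how much social cost these obstacles force.

### B. Contributions

Suppose that at least $h$ workers stay outside the coalition and that the victim's bid is fixed. Write

$$\Lambda=\ln\frac1\delta,\qquad N=\frac{Kh\epsilon^2}{m\Lambda},\qquad R=\frac{K\ln^2(2+N)}{1+N},\tag{1}$$

with $N=0$ when $\delta=0$. Throughout, $1\le K\le m/2$ and $1\le h\le m$. The matching lower bound assumes

$$m\ge3500,\qquad h\le\frac{2m}3,\qquad 0<\epsilon\le\frac1{200},\qquad 0\le\delta\le\epsilon^3.\tag{2}$$

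- *Mechanism Design:* For $\epsilon\le1$ and $\delta\le1/2$, SCA recruits exactly $K$ workers and is truthful and individually rational in each round. Its excess cost is $O(R)$. One budget $(\epsilon,\delta)$ covers all allocations and payments that an adaptively rebidding coalition ever receives.
- *Lower Bound:* Under (2), every mechanism that is private for at least $N^{1/3}$ rounds has excess cost $\Omega(R)$. The mechanism may keep state, adapt its noise to the bids, and ignore incentives.
- *Price of Repetition:* Under (2) and $\delta\le1/m$, the optimum for one round, without incentive constraints, is $\Theta(K/(1+N))$. Unlimited repetition thus multiplies the optimum by $\Theta(\ln^2(2+N))$.

**TABLE I. Excess social cost per round with exactly $K$ winners, under (2)**

| Mechanisms | Rounds protected | Excess cost |
|---|---|---|
| One rule rerun with fresh coins, as in BIT-FL | Unlimited | At least $K/2$ |
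| Any that publishes the winner list | One | $\Omega(K)$ |
| Best allocation rule, $\delta\le1/m$ | One | $\Theta(K/(1+N))$ |
| Any | At least $N^{1/3}$ | $\Omega(R)$ |
| SCA | Unlimited | $O(R)$ |

### C. Organization

Section II reviews earlier work and Section III collects tools. Section IV defines the model, and Section V presents SCA. Section VI gives the main theorems, Section VII compares them with simpler settings, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Works

*Private Auctions:* McSherry and Talwar [2] introduced the exponential mechanism into auction design. Gupta et al. [3] analyzed its iterated use, and Huang and Kannan [4] supplied truthful payments. Hsu et al. [5] showed that publishing a good allocation is incompatible with differential privacy (DP). They obtained near-optimal welfare under joint DP, using ascending prices and slack in the supply.

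Diana et al. [6] gave one-shot, approximately truthful call auctions that lose $\tilde O(1/\epsilon)$ trades. Their auctioneer holds inventory because, as they observe, exact clearing leaks information to a coalition. Chiang et al. [7] study such leakage through correlated outputs.

*Exact Feasibility:* The closest work is that of Kannan et al. [8]. They showed that efficient, individually rational exchange is impossible under joint DP, but approximately possible against a single observer. They proposed coalition DP, which interpolates between these cases, for future study. Definition 2 is a multi-round version of that notion. We know of no earlier tight bound for an exact-quota auction under it.

*Techniques:* SCA borrows dyadic noise from continual counting [9], [10], binomial noise from [11], the reuse of noise from [12], and hiding among honest users' random answers from the shuffle model [13]. Threshold payments are standard [14]. The new step is to realize the noise as actual recruitment while preserving the quota and monotonicity.

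Squared logarithms are familiar from the mean squared error of continual counting [15]. Nikolov and Tang [16] proved variance lower bounds for *unbiased* private estimators. We assume no unbiasedness. Instead, a random coalition cancels the bias of an arbitrary mechanism. Our test weights are the Hilbert kernel, whose use against triangular matrices is classical [17].

## III. Preliminaries

### A. Differential Privacy

*Definition 1 (Closeness).* Laws $P_0,P_1$ are $(\epsilon,\delta)$-close if $P_j(A)\le e^\epsilon P_{1-j}(A)+\delta$ for all events $A$ and $j\in\{0,1\}$.

We use three standard facts [18]. Closeness survives mixing and randomized post-processing. Privacy parameters add under adaptive composition. For a loss of sensitivity one on $r$ candidates, the $\epsilon$-DP exponential mechanism has expected loss within $2(\ln r+1)/\epsilon$ of the minimum.

*Lemma 1.* If $P_0,P_1$ are $(\epsilon,\delta)$-close and $Z\ge0$ is bounded, then
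$$\mathbb E_1Z-e^\epsilon\mathbb E_0Z\le\sqrt{\delta\,\mathbb E_1Z^2}.$$

*Proof.* For $M>0$, integrating tail probabilities gives $\mathbb E_1\min(Z,M)\le e^\epsilon\mathbb E_0Z+\delta M$. Also $Z\le\min(Z,M)+Z^2/(4M)$. Optimize over $M$. □

### B. Concentration

A binomial variable $X$ with mean at least $\mu$ satisfies the Chernoff bound $\Pr[X<(1-a)\mu]\le e^{-a^2\mu/2}$ for $0<a<1$.

McDiarmid's inequality concerns a function $\Psi$ of independent variables, where changing the $j$th variable changes $\Psi$ by at most $\Delta_j$. It gives $\Pr[\Psi-\mathbb E\Psi>a]\le\exp(-2a^2/\sum_j\Delta_j^2)$ for $a>0$.

## IV. System Model and Threat Model

### A. System Overview

In round $t$, worker $i$ submits a sealed bid $b_i^t\in[0,1]$. The mechanism chooses payments $p_i^t$ and an allocation $x^t\in\{0,1\}^m$ with $\sum_ix_i^t=K$. A worker with cost $c_i$ has utility $p_i^t-c_ix_i^t$.

The mechanism is trusted and may keep secret random state. Worker $i$ observes only $(x_i^t,p_i^t)$. This idealizes the anonymous option mentioned in [1]. On a blockchain it requires confidential execution and payment, and a training stage that does not identify the winners.

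### B. Threat Model

A coalition $\mathcal C$ of at most $m-h$ workers pools its observations and chooses its bids adaptively. The remaining workers, called *outsiders*, keep their bids fixed. The mechanism does not know $\mathcal C$. We allow $h$ to be real.

*Definition 2 (Bid Privacy).* A mechanism is $(\epsilon,\delta,h)$-private for $T$ rounds if the following holds for every such coalition, every coalition strategy, and all outsiders' bids. Replacing the fixed bid of one outsider, the *victim*, by another fixed bid gives $(\epsilon,\delta)$-close laws for the coalition's entire $T$-round view.

### C. Design Objectives

- *Truthfulness:* In each round, for all coins and all bids of the others, bidding her cost maximizes a worker's utility.
- *Individual Rationality:* A truthful worker's utility is never negative.
- *Low Social Cost:* Let $\mathrm{OPT}(b)$ be the sum of the $K$ smallest bids. We minimize the *excess cost*

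$$L=\sup_{b^1,\dots,b^T}\frac1T\sum_{t=1}^T\mathbb E\Big[\sum_ib_i^tx_i^t-\mathrm{OPT}(b^t)\Big].$$

## V. Framework Illustration

SCA raises a price internally until exactly $K$ workers are active. Normally a worker is active once the price reaches her bid. Some workers also receive a secret *script* that overrides their bids on an interval of prices. Scripts are drawn once and reused forever.

### A. Initialization

Let $0<\epsilon\le1$ and $0\le\delta\le1/2$. If $N<8\cdot10^6$, SCA recruits a fixed set of $K$ workers and pays each of them $1$. This is truthful, individually rational and perfectly private, and its excess cost is at most $K=O(R)$. We omit this case from the upper-bound proofs.

Otherwise, let $d\ge2$ be the largest integer with $10^6d2^d\le N$, and set

$$B=2^d,\qquad n_0=\frac{3\cdot10^4\,d\Lambda}{\epsilon^2},\qquad q=\frac{4n_0}{h}.\tag{3}$$

A *dyadic pair* is $(l,r)=(j2^a,(j+1)2^a)$ with integers $j,a\ge0$ and $r\le B$. A script is a tuple $\sigma=(l,r,\alpha,\beta)$ consisting of a dyadic pair and two bits. There are fewer than $8B$ scripts, and

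$$8Bq=9.6\cdot10^5\,\frac{dBK}{mN}<1.$$

Each worker $i$ is independently assigned the following secret, mutually independent data:

- at most one script, each script having probability $q$;
- a fair bit $s_i$;
- a stamp $\tau_{i,\ell}$, uniform in $(\ell-1,\ell)$, for each $\ell=-1,\dots,B+1$.

These data form the *seed*. The stamps are almost surely distinct, and we assume that they are.

### B. Winner Selection and Payment Determination

**Algorithm 1: One Round of SCA**

**Input:** Bids $b_1,\dots,b_m$ and the seed.
**Output:** Winners and payments.

1. Set $y_i(\ell)=\mathbf 1[b_i\le\ell/B]$ for the levels $\ell=-2,\dots,B+1$.
2. If $i$ has script $(l,r,\alpha,\beta)$, overwrite
$$y_i(l-1)=\alpha,\qquad y_i(l)=\dots=y_i(r-1)=s_i,\qquad y_i(r)=\beta.$$
3. Run a clock $u$ from $-2$ to $B+1$. The status $Y_i(u)$ starts at $0$ and is set to $y_i(\ell)$ at time $\tau_{i,\ell}$.
4. Stop at the first time $u^*$ with $\sum_iY_i(u^*)=K$. Recruit the workers with $Y_i(u^*)=1$.
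5. Pay each winner the supremum of the bids in $[0,1]$ with which she would have won, given the seed and the other bids. Pay the losers nothing.

Always $y_i(-2)=0$ and $y_i(B+1)=1$. The total status therefore moves from $0$ to $m$ in steps of $\pm1$. Hence $u^*$ exists, and the total is below $K$ before $u^*$.

*Remark 1.* By rebidding, a coalition may learn the numbers of upward and downward status changes at a level separately. The bits $\alpha$ and $\beta$ ensure that both numbers are masked.

## VI. Theoretical Analysis

### A. Analysis of Incentives

*Lemma 2.* SCA is truthful and individually rational in each round.

*Proof.* Fix the seed and the other bids, and let a winner $i$ lower her bid. Then $Y_i$ weakly increases at all times, so the new stopping time $u'$ is at most $u^*$. If $u'=u^*$, she still wins. If $u'<u^*$, the total at $u'$ has risen to $K$. Only her status changed, so it now equals $1$ and she wins again.

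She therefore wins below a threshold that does not depend on her bid, loses above it, and is paid the threshold when she wins. Both properties follow. □

### B. Analysis of Privacy and Social Cost

*Theorem 1 (Privacy for Unlimited Rounds).* For $0<\epsilon\le1$ and $0\le\delta\le1/2$, SCA is $(\epsilon,\delta,h)$-private for every $T$. This remains true if the outsiders other than the victim follow arbitrary predetermined bid sequences.

*Proof.* See Appendix A. □

*Theorem 2 (Social Cost).* For the same parameters and every $T$, SCA has excess cost $O(R)$.

*Proof.* Suppose that $u^*\in(\ell-1,\ell)$. Let $F_\ell$ count the workers overwritten at level $\ell-1$ or $\ell$. Every other winner bids at most $\ell/B$, and every other loser bids more than $(\ell-1)/B$.

Pair the winners outside an optimal set with the losers inside it. There are at most $K$ pairs. At most $F_\ell$ of them involve an overwritten worker, and each remaining pair costs at most $1/B$. The excess is thus at most $K/B+\max_\ell F_\ell$, simultaneously for all bids.

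For each of the $d+1$ lengths, at most four dyadic pairs satisfy $l\le\ell+1$ and $r\ge\ell-1$. So $F_\ell$ is binomial with mean at most $\mu=16(d+1)qm=O(d^2K/N)$. By Jensen's inequality,

$$\mathbb E\max_\ell F_\ell\le\ln\sum_\ell\mathbb Ee^{F_\ell}\le\ln(B+3)+(e-1)\mu\le2\mu.$$

Finally, $d\le\log_2N$, and maximality of $d$ gives $1/B=O(d/N)$. □

### C. Analysis of Optimality

*Theorem 3 (Lower Bound).* There is an absolute constant $c_0>0$ with the following property. Under (2), every mechanism that is $(\epsilon,\delta,h)$-private for $T$ rounds satisfies, for every integer $1\le B\le T$,

$$L\ge c_0K\min\Big\{\frac1{B^2},\ \frac{\ln^2(2B+1)}N\Big\}.\tag{4}$$

The second term is read as $+\infty$ when $N=0$. The bound holds even if the coalition bids nonadaptively and sees no payments.

*Proof.* See Appendix B. □

*Remark 2.* Since the mechanism cannot identify the coalition, a random coalition sees a random sample of the wrongly treated workers. It uses this sample to cancel the mean effect of those it cannot see. Only sampling noise remains to hide the victim. The excess cost must therefore pay for the *variance* of the required noise, rather than its standard deviation. This explains the factor $\epsilon^{-2}$, in contrast to the $\epsilon^{-1}$ obtained with inventory in [6].

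*Corollary 1 (Optimal Excess Cost).* Under (2), for every positive integer $T\ge N^{1/3}$, the optimal excess cost of an $(\epsilon,\delta,h)$-private mechanism is

$$\Theta\!\left(\frac{K\ln^2(2+N)}{1+N}\right),$$

with absolute constants. This holds with or without the requirements of truthfulness and individual rationality.

*Proof.* Lemma 2 and Theorems 1 and 2 give the upper bound. For $N\le1$, take $B=1$ in (4). For $N>1$, take $B=\lceil N^{1/3}\rceil$. Then $\ln(2B+1)\ge\frac13\ln(2+N)$ and $B^{-2}\ge N^{-2/3}/4=\Omega(\ln^2(2+N)/N)$. □

In particular, under (2), pure DP ($\delta=0$) forces excess cost $\Omega(K)$ even in one round and against a minority coalition.

## VII. Performance Comparison

The comparisons in this section are analytic.

### A. Fresh Randomness

Call a mechanism *memoryless* if it applies the same rule with independent coins in every round, as the winner selection of BIT-FL does.

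*Proposition 1.* Let $\delta<1$ and $h\le m-1$. If a memoryless mechanism is $(\epsilon,\delta,h)$-private for every $T$, then its winning probabilities do not depend on the bids, and $L\ge K/2$.

*Proof.* With all bids fixed, a lone worker $j$ observes independent, identically distributed wins. If her winning probability depended on a rival's bid $b_v$, the law of large numbers would distinguish two values of $b_v$ with error tending to zero. This contradicts privacy.

The winning probabilities sum to $K$, so that of $v$ cannot depend on $b_v$ either. They are therefore constants. Give bid $0$ to the $K$ least likely winners and bid $1$ to the rest. The excess is at least $K-K^2/m\ge K/2$. □

### B. Published Winners

If the whole winner list is $(\epsilon,\delta)$-DP, the allocation rule is private with $h=1$. Then $N<1$, and under (2) Theorem 3 gives $L=\Omega(K)$. This recovers the obstruction of [5] in our setting. No choice of selection probabilities removes it.

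### C. A Single Round

*Proposition 2.* For $T=1$, $0<\epsilon\le1$ and $\delta\le1/m$, some $(\epsilon,\delta,h)$-private allocation rule without payments has $L=O(K/(1+N))$. Under (2), this order is optimal.

*Proof.* The lower bound is (4) with $B=1$. The rule is given in Appendix C. □

## VIII. Conclusion

With confidential outcomes, a truthful exact-quota auction can hide a fixed bid from a rebidding coalition for unlimited rounds. Under (2), we determined the excess social cost of doing so up to absolute constants.

The constants are large and were not optimized. The matching lower bound is not proved for $\epsilon>1/200$, and SCA makes no privacy promise to a worker who changes her own bid. Larger budgets and changing costs remain open.

## Appendix A: Proof of Theorem 1

*Lemma 3.* Let $S_\sigma\sim\mathrm{Bin}(n_\sigma,1/2)$ be independent, with every $n_\sigma\ge n_0$. Let $f$ be an integer vector with $\|f\|_\infty\le10$ and $\|f\|_1\le10d$. Then $S$ and $S+f$ are $(\epsilon,\delta/2)$-close.

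*Proof.* By translation, it suffices to prove $\Pr[S\in A]\le e^\epsilon\Pr[S-f\in A]+\delta/2$ for every such $f$. Reflecting coordinates, assume $f\ge0$. Note that $\|f\|_2^2\le100d$.

Put $X_\sigma=S_\sigma-n_\sigma/2$. Define
$$\psi_\sigma(x)=\ln\frac{n_\sigma/2+x}{n_\sigma/2-x}\qquad(|x|\le n_\sigma/4),$$
and extend it continuously by constants. This function is odd and $(6/n_\sigma)$-Lipschitz.

Except with probability $20de^{-n_0/32}\le\delta/4$, we have $|X_\sigma|\le n_\sigma/8$ on the support of $f$. On that event the log-likelihood ratio is

$$\sum_\sigma\ln\frac{\binom{n_\sigma}{S_\sigma}}{\binom{n_\sigma}{S_\sigma+f_\sigma}}\le\sum_\sigma f_\sigma\psi_\sigma(X_\sigma+f_\sigma)\le\Psi+\frac{600d}{n_0}\le\Psi+\frac\epsilon2,$$

where $\Psi=\sum_\sigma f_\sigma\psi_\sigma(X_\sigma)$.

By symmetry, $\mathbb E\Psi=0$. One fair bit of $S_\sigma$ changes $\Psi$ by at most $6f_\sigma/n_\sigma$. McDiarmid's inequality gives
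$$\Pr[\Psi>\epsilon/2]\le\exp\Big(-\frac{\epsilon^2n_0}{7200d}\Big)\le\delta^4\le\frac\delta4.$$
So the likelihood ratio exceeds $e^\epsilon$ with probability at most $\delta/2$. □

Fix a coalition, a victim $v$, and two possible bids $b,b'$ for her. Let $\mathcal O$ be the set of other outsiders. Since $q<1$ forces $h\ge2$, we have $|\mathcal O|\ge h/2$.

*1) Enough scripts.* Let $n_\sigma$ count the members of $\mathcal O$ with script $\sigma$. Its mean is at least $2n_0$. Thus all $n_\sigma\ge n_0$, except with probability $8Be^{-n_0/4}\le\delta/2$. Condition on a script assignment with this property. It remains to prove $(\epsilon,\delta/2)$-closeness.

*2) Reduction to one vector.* The *jump* in slot $(i,\ell)$ is $y_i(\ell)-y_i(\ell-1)$. Call the following slots *free*:

- all slots of $v$;
- the slots $(i,l)$ and $(i,r)$ of each $i\in\mathcal O$ with script $(l,r,\alpha,\beta)$.

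Condition also on the stamps of all other slots and on the bits $s_i$ for $i\notin\mathcal O$.

A free jump is the same in every round. For $v$, this holds because her bid is fixed. For $i\in\mathcal O$, the two free jumps are $s_i-\alpha$ and $\beta-s_i$, whatever she bids. No other jump depends on the victim's bid or on an unconditioned bit.

Let $\Phi(u)$ be the sum of the free jumps stamped at or before $u$. Every coalition member's allocation and payment is determined by $\Phi$, the conditioned data, and the current bids of the workers other than $v$. By induction on the rounds, the whole adaptive interaction is a post-processing of $\Phi$.

Let $z(\ell,+)$ be the number of free jumps $+1$ at level $\ell$. Let $z(\ell,-)$ be *minus* the number of free jumps $-1$ there. The free stamps are independent, uniform on their levels' intervals, and independent of the jumps. Hence $\Phi$ can be sampled from $z$ alone, and it suffices to show that $z$ is private.

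*3) Scripts as edges.* Changing $s_i$ from $0$ to $1$, for $i\in\mathcal O$ with script $\sigma=(l,r,\alpha,\beta)$, has two effects:

- it adds $1$ to $z(l,+)$ if $\alpha=0$, and to $z(l,-)$ if $\alpha=1$;
- it subtracts $1$ from $z(r,+)$ if $\beta=1$, and from $z(r,-)$ if $\beta=0$.

Denote this change by $\partial\sigma$. Then

$$z=z^v(b)+z^0+\sum_\sigma S_\sigma\,\partial\sigma,\tag{5}$$

where $z^v(b)$ is the victim's contribution, $z^0$ is fixed, and $S$ is as in Lemma 3.

Regard the scripts as edges on $\{0,\dots,B\}\times\{+,-\}$. Each dyadic pair is joined with all four choices of signs. Deleting the lowest binary one of a positive level is a move along a dyadic pair, so every vertex at a positive level is within distance $d$ of $(0,+)$. The vertex $(0,-)$ is at distance $2\le d$.

*4) Absorbing the victim's change.* The victim has at most five nonzero jumps. Her script accounts for at most four and her bid for at most one more. The jumps sum to $1$, and those at levels $-1$ and $B+1$ do not depend on her bid.

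Therefore $z^v(b)-z^v(b')$ is supported on the graph, sums to zero, and has $\ell_1$-norm at most $10$. Routing each of its units to $(0,+)$ along a shortest path writes it as $\sum_\sigma f_\sigma\partial\sigma$. Here $f$ is integral, $\|f\|_\infty\le10$ and $\|f\|_1\le10d$.

By (5), the two laws of $z$ are the images of $S+f$ and $S$ under the same map. Lemma 3 completes the proof. □

## Appendix B: Proof of Theorem 3

*1) Normalization.* We may assume $h\ge144\Lambda$. Otherwise, replace the parameters by
$$h'=\min\{144\Lambda,\,2m/3\},\qquad\delta'=e^{-h'/144},\qquad\epsilon'=1/200.$$
No parameter decreases, so the mechanism remains private. Condition (2) still holds, because $m/216\ge3\ln200$. The new value of $N$ is below $1$, so (4) for the new parameters reads $L\ge c_0K/B^2$. This implies the original claim.

*2) The market.* Let $n=\lceil K/16\rceil$. Divide the first $B\lfloor T/B\rfloor$ rounds into $B$ equal phases, and repeat the last bids in any remaining rounds. There are three kinds of workers.

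- Each of $n$ *targets* $j$ has an independent uniform type $k_j\in\{0,\dots,B\}$ and always bids $\frac13+\frac{k_j}{3B}$.
- Each of $n$ *probes* bids $P_\ell=\frac13+\frac{\ell-1/2}{3B}$ in phase $\ell\in\{1,\dots,B\}$.
- The other $m-2n\ge0.9m$ workers are *bystanders*. A fixed set of $K-n$ of them always bid $0$, and the rest always bid $1$.

In phase $\ell$, an optimal allocation $x^*$ takes everyone bidding below $P_\ell$ and fills the quota with probes. Since $x$ and $x^*$ both have $K$ winners, the excess in a round equals
$$\sum_i(b_i-P_\ell)(x_i-x_i^*).$$
Every term is nonnegative. A wrongly treated bystander contributes at least $1/3$, and a wrongly treated target at least $1/(6B)$.

Let $\bar x_i\in[0,1]^B$ list the winning frequencies of $i$ in the phases, and put $\chi_k(\ell)=\mathbf 1[k<\ell]$. For a bystander, let $D_i=\bar x_i-\mathbf 1$ if she bids $0$, and $D_i=\bar x_i$ if she bids $1$. Since $T/\lfloor T/B\rfloor\le2B$,

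$$\mathbb E\sum_{\text{bystanders}}\|D_i\|_1\le6BL,\qquad\mathbb E\sum_{\text{targets}}\|\bar x_j-\chi_{k_j}\|_1\le12B^2L.\tag{6}$$

If $L>n/(288B^2)$, then (4) holds. Assume from now on that $L\le n/(288B^2)$.

*3) Test weights.* Let $G_j=\sum_{r=1}^j1/(2r-1)$ and $G=G_B$, so that $G\ge\max\{1,\frac12\ln(2B+1)\}$. For $0\le k\le B$, define
$$w_k(\ell)=\frac1{G\,(2(\ell-k)-1)},\qquad1\le\ell\le B.$$
These weights have three properties.

(a) The positive entries of $w_k$ sum to at most $1$, and its negative entries sum to at least $-1$. Hence $\|w_k\|_\infty\le1$, and $|\langle w_k,z\rangle|\le1$ whenever $z$ or $-z$ lies in $[0,1]^B$.

(b) For all $z\in\mathbb R^B$,
$$\sum_k\langle w_k,z\rangle^2\le\frac{\pi^2}{4G^2}\|z\|_2^2.$$
Indeed, the numbers $1/(2j-1)$, $j\in\mathbb Z$, are the Fourier coefficients of $\frac{\mathrm i\pi}2e^{\mathrm i\omega/2}$ on $[0,2\pi)$. This function has modulus $\pi/2$, so the bound follows from Parseval's identity.

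(c) Direct summation and concavity of $j\mapsto G_j$ give
$$\langle w_k,\chi_k-\chi_{k'}\rangle=\frac{G_{|k-k'|}}G\ge\frac{|k-k'|}B.$$
For independent uniform $k,k'$, the right side has mean $\frac{B+2}{3(B+1)}\ge\frac13$.

*4) A random coalition.* Choose a victim $v$ uniformly among the targets. Put
$$\rho=\frac{5h}{4m}\le\frac56,\qquad\gamma=\frac{1-\rho}2\ge\frac1{12}.$$
Independently label each bystander *hidden*, *balancer* or *monitor*, with probabilities $\rho,\gamma,\gamma$. The coalition consists of everyone except $v$ and the hidden workers. These choices affect no bid, so they are independent of the types and of the execution.

Consider two experiments with a guess $g$. In experiment 1, $g=k_v$. In experiment 0, $g$ is an independent uniform type. The *record* consists of $v$, $g$, the labels, and the coalition's allocations.

The two laws of the record are $(\epsilon,2\delta)$-close. To see this, condition on $v$, $g$, the labels, and the other targets' types. These have the same joint law in both experiments, and given them only the victim's bid differs. Privacy applies whenever at least $h$ workers are hidden. Their expected number is at least $9h/8$, so this fails with probability at most $e^{-h/144}\le\delta$.

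*5) Signal and monitored variance.* Put $a_v=\langle w_g,\bar x_v\rangle$, and put $a_i=\langle w_g,D_i\rangle$ for each bystander. By (a), these numbers lie in $[-1,1]$. By (a), (c) and (6),

$$\mathbb E_1a_v-\mathbb E_0a_v\ge\frac13-\frac{24B^2L}n\ge\frac14.\tag{7}$$

Let $V=\sum_{\text{monitors}}a_i^2$. In experiment 0 the guess is independent of the execution. Since $\|D_i\|_2^2\le\|D_i\|_1$, property (b) and (6) give $\mathbb E_0V\le15L/G^2$.

Set $\theta=1500L/G^2$ and $\mathcal E=\{V\le\theta\}$. This event is determined by the record. Markov's inequality and closeness yield

$$\Pr\nolimits_0[\mathcal E^c]\le0.01,\qquad\Pr\nolimits_1[\mathcal E^c]\le\Pr\nolimits_0[\mathcal E^c]+0.02\epsilon\le0.02.\tag{8}$$

*6) The coalition's statistic.* Let $\lambda=10\epsilon\le1/20$ and $u_i=e^{\lambda a_i}-1$, so that $|u_i|\le1.03\lambda|a_i|$. Define

$$Z=\mathbf 1_{\mathcal E}\,\exp\Big(\lambda a_v+\lambda\sum_{\text{hidden}}a_i\Big)\prod_{\text{balancers}}\Big(1-\frac\rho\gamma u_i\Big).$$

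Since $\rho/\gamma\le10$, we have $Z\ge0$. Moreover, $Z$ is a function of the record, because the exact quota gives
$$\bar x_v+\sum_{\text{hidden}}\bar x_i=K\mathbf 1-\sum_{i\in\mathcal C}\bar x_i.$$

Condition on the types, the execution, $v$ and $g$. The labels remain independent. If we also fix the set of monitors, then $\mathcal E$ is determined. Each other bystander then contributes an independent factor to $Z$, with mean
$$\frac{\rho(1+u_i)+\gamma(1-\rho u_i/\gamma)}{\rho+\gamma}=1.$$
Consequently,

$$\mathbb E_jZ=\mathbb E_j\big[\mathbf 1_{\mathcal E}\,e^{\lambda a_v}\big],\qquad j\in\{0,1\}.\tag{9}$$

For the second moment, let $\eta=300\rho\lambda^2\le1$ and use $\mathbf 1_{\mathcal E}\le e^{\eta\theta}e^{-\eta V}$. Averaged over all three labels, bystander $i$ contributes

$$\begin{aligned}\rho(1+u_i)^2+\gamma\Big(1-\frac{\rho u_i}\gamma\Big)^2+\gamma e^{-\eta a_i^2}&=1+\rho\Big(1+\frac\rho\gamma\Big)u_i^2-\gamma\big(1-e^{-\eta a_i^2}\big)\\&\le1+12\rho\lambda^2a_i^2-\frac{\eta a_i^2}{24}\le1.\end{aligned}$$

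Here we used $1-e^{-x}\ge x/2$ on $[0,1]$. Thus

$$\mathbb E_1Z^2\le e^{2\lambda+\eta\theta}.\tag{10}$$

*7) Applying privacy.* For $|x|\le1$ we have $1+x\le e^x\le1+x+x^2$. So (8) and (9) give

$$\begin{aligned}\mathbb E_1Z&\ge\Pr\nolimits_0[\mathcal E]-0.02\epsilon+\lambda(\mathbb E_1a_v-0.02),\\\mathbb E_0Z&\le\Pr\nolimits_0[\mathcal E]+\lambda(\mathbb E_0a_v+0.01)+\lambda^2.\end{aligned}$$

Also $(e^\epsilon-1)\mathbb E_0Z\le(e^\epsilon-1)e^\lambda\le1.1\epsilon$. Together with (7), these bounds imply
$$\mathbb E_1Z-e^\epsilon\mathbb E_0Z\ge\lambda(0.25-0.03-0.05)-1.12\epsilon\ge\frac\epsilon2.$$

Lemma 1 and (10) now give $\epsilon^2/4\le2\delta e^{0.1+\eta\theta}$. Since $\delta\le\epsilon^3\le200^{-3}$,
$$e^{\eta\theta}\ge\frac{\epsilon^2}{9\delta}\ge\frac{\delta^{-1/3}}9\ge\delta^{-1/6}.$$

Hence $\eta\theta\ge\Lambda/6$. Substituting the values of $\eta$ and $\theta$,
$$L\ge\frac{G^2m\Lambda}{4\cdot10^8\,h\epsilon^2}\ge\frac{K\ln^2(2B+1)}{16\cdot10^8\,N}.$$
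This proves (4). □

## Appendix C: Proof of Proposition 2

For $N<3.2\cdot10^7$, a fixed winner set suffices. Otherwise, round the bids up to multiples of $1/m$. This affects the excess by at most $1$.

For a grid price $P$, call a worker *low* or *high* if her rounded bid is below or above $P$, respectively. Define
$$E(P)=\max\{0,\ \#\text{low}-K,\ \#\text{high}-(m-K)\}.$$
This loss has sensitivity one and vanishes at the $K$th smallest rounded bid. Choose $P$ by the $(\epsilon/2)$-DP exponential mechanism, so that $\mathbb EE(P)=O(\epsilon^{-1}\ln m)$.

Replace low bids by $0$, high bids by $1$, and the rest by $1/2$. Run steps 1–4 of Algorithm 1 with $d=2$ and with $\epsilon/2$ in place of $\epsilon$ in (3). The bound on $N$ ensures $8Bq<1$. Appendix A does not use the maximality of $d$, so it applies here. Composition gives $(\epsilon,\delta,h)$-privacy.

Let $F$ be the number of scripted workers, so that $\mathbb EF\le32qm=O(K/N)$. If no unscripted low worker loses, at most $F$ low workers lose. Otherwise all unscripted winners are low, and at most $E(P)+F$ low workers lose. Symmetrically, at most $E(P)+F$ high workers win.

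For the rounded bids $\hat b$ and an optimal allocation $x^*$, the excess $\sum_i(\hat b_i-P)(x_i-x_i^*)$ is at most the number of low losers plus the number of high winners. Therefore
$$L\le1+2\,\mathbb EE(P)+2\,\mathbb EF=O(K/N),$$
because $K/N=m\Lambda/(h\epsilon^2)\ge\epsilon^{-2}\ln m$. □
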